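# A line of scaling functions in the mixed classical-quantum 2-satisfiability problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random 2-SAT and random quantum 2-SAT both become unsatisfiable within a window of clause densities of width $N^{-1/3}$. For the ensemble in which a fraction $\beta$ of the clauses is Haar random and the rest are classical, Potirniche, Laumann and Sondhi found the phase boundary and left its finite-size scaling open. We prove that for every fixed $\beta<1$ the window has width of order $N^{-1/3}$, and we express the limiting probability of satisfiability inside it as a convergent series of Airy-type integrals. No two values of $\beta$ give the same scaling function, even after an affine change of variable. We also obtain the boundary and the scaling function when the classical clauses are replaced by product projectors with independent factors drawn from any fixed law on the Bloch sphere (other than a point mass when $\beta=0$).

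---

A satisfiability threshold says where a random constraint problem changes character. A finite instance changes over a range of densities, and the way it does so identifies the kind of transition. Two-bit and two-qubit clauses offer a rare chance to compare classical and quantum constraints at this level of detail.

The two pure problems are well understood. Random 2-SAT has its threshold at clause density $1$ [1] and a window of width $N^{-1/3}$ [2]. Starting from an exact enumeration [3], Ravelomanana recently determined the limiting probability of satisfiability inside that window [4]. Quantum 2-SAT [5] with Haar random projectors is satisfiable exactly when no component of the interaction graph has more than one cycle [6]. Its threshold is therefore $1/2$, and its scaling function is known from the theory of critical random graphs [7].

Potirniche, Laumann and Sondhi [8] joined these limits by making each clause quantum with probability $\beta$, and found the phase boundary $\alpha_c(\beta)$. They suggested that the $N^{-1/3}$ scaling persists along it, and asked for a proof and for information on the scaling functions. In a related direction, de Beaudrap [9] bounded the threshold from above for product projectors whose factors are drawn from a finite set of states.

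In this paper we determine the limiting probability of satisfiability throughout the window, for a class of ensembles that includes the clause distributions of both [8] and [9]. The exponent is always $1/3$. The scaling function, however, runs through a one-parameter family $F_\theta$, whose endpoints are the two known functions. We first define the ensembles and state the results. We then remove the quantum clauses, derive an exact formula for the remaining problem, and take its limit.

**The mixed ensemble and its scaling functions:** Fix $\beta\in[0,1)$ and a Borel probability measure $\nu$ on the pure states of a qubit. Each pair among $N$ qubits independently carries a clause with probability $p_0=2\alpha/(N-1)$. With probability $\beta$ the clause is *quantum*: it projects onto a Haar random two-qubit state. Otherwise it is a *product* clause, projecting onto $|a\rangle\otimes|b\rangle$ with $a,b$ independent samples from $\nu$. An instance is SAT if some nonzero vector is annihilated by all its projectors. We write $P_{\rm SAT}(N,\alpha)$ for the probability of this event. It is nonincreasing in $\alpha$.

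Let $\nu_j=\sum_a\nu(\{a\})^j$, where the sum is over the atoms of $\nu$. The ensemble of [8] has $\nu$ uniform on $\{|0\rangle,|1\rangle\}$, so that $\nu_2=1/2$ and $\nu_3=1/4$. We exclude the case $\beta=0$, $\nu_2=1$, in which every instance is SAT.

Define $\alpha_c$ as the root, with $0\le 2\alpha_c\beta<1$, of

$$2\alpha(1-\beta)\Big[\frac1{1-2\alpha\beta}-\nu_2\Big]=1. \tag{1}$$

Explicitly,

$$\alpha_c^{-1}=1-\nu_2(1-\beta)+\sqrt{[1-\nu_2(1-\beta)]^2+4\nu_2\beta(1-\beta)}.$$

For $\nu_2=1/2$ this is the boundary of [8], and for $\beta=0$ it is the upper bound of [9]. Put

$$\chi=\frac1{1-2\alpha_c\beta},\quad \tau=2\chi^3-3\chi\nu_2+\nu_3,\quad \theta=\frac{\chi\nu_2-\nu_3}{\tau},\quad \kappa=(\chi^2-\nu_2)\Big(\frac2\tau\Big)^{2/3}. \tag{2}$$

Three samples from $\nu$ are distinct with probability $1-3\nu_2+2\nu_3\ge0$. Together with $\chi\ge1$ and $\chi^2>\nu_2$, this gives $\tau>0$ and $0\le\theta\le1/3$.

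The scaling functions involve one sequence of rational numbers. A multidigraph is specified by its arc multiplicities $m_{ij}$, with loops allowed. Call it *cubic* if every vertex has (in, out)-degree $(1,2)$ or $(2,1)$. Let $(2r)!\,s_r$ be the sum of $\prod_{i,j}1/m_{ij}!$ over the strongly connected cubic multidigraphs on $\{1,\dots,2r\}$. The first values are $s_r=\frac12,\frac{17}8,\frac{275}{12}$ [7,10]. Define

$$\sum_{r\ge0}c_r\xi^r=\exp\Big(-\frac12\sum_{r\ge1}s_r\xi^r\Big)=1-\frac14\xi-\frac{33}{32}\xi^2-\cdots \tag{3}$$

and

$$F_\theta(\lambda)=\sum_{r\ge0}c_r(2\theta)^{2r}I_r,\qquad I_r=\frac1{\mathrm i\sqrt{2\pi}}\int_{\operatorname{Re}\zeta=X}\big[(1+\theta)\zeta-\lambda\big]^{\frac12-3r}e^{\zeta^3/3-\lambda\zeta^2/2}\,d\zeta. \tag{4}$$

Powers are principal, lines are oriented upward, and $X$ is any number greater than $\lambda_+=\max(\lambda,0)$.

**Theorem 1.** *Fix $\beta\in[0,1)$ and $\nu$, with $\nu$ not a point mass if $\beta=0$. Then, locally uniformly in $t\in\mathbb R$,*

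$$\lim_{N\to\infty}P_{\rm SAT}\big(N,\alpha_c(1+tN^{-1/3})\big)=F_\theta(\kappa t)\in(0,1). \tag{5}$$

*Moreover, $P_{\rm SAT}\to1$ if $N^{1/3}(\alpha-\alpha_c)\to-\infty$, and $P_{\rm SAT}\to0$ if $N^{1/3}(\alpha-\alpha_c)\to+\infty$.*

**Theorem 2.** *The series (4) converges absolutely and is continuous in $(\theta,\lambda)\in[0,\frac13]\times\mathbb R$. For fixed $\theta$,*

$$\begin{aligned}1-F_\theta(\lambda)&=\frac{5-18\theta+21\theta^2}{24|\lambda|^3}+O(|\lambda|^{-6})&&(\lambda\to-\infty),\\ F_\theta(\lambda)&\sim\sqrt\theta\,e^{-\lambda^3/6}&&(\lambda\to+\infty,\ \theta>0),\end{aligned} \tag{6}$$

*while $F_0(\lambda)\asymp\lambda^{-3/4}e^{-\lambda^3/6}$ as $\lambda\to+\infty$. No affine change of $\lambda$ turns $F_\theta$ into $F_{\theta'}$ with $\theta'\ne\theta$. In the ensemble of [8], $\theta$ decreases strictly from $1/3$ to $0$ as $\beta$ increases from $0$ to $1$.*

The endpoints are known: $F_{1/3}$ is a rescaling of the classical function of [4], and $F_0$ is the random graph function of [7], which governs $\beta=1$. To our knowledge, neither the width of the window nor the limit inside it had been established for any $0<\beta<1$. Our proof does not use the threshold arguments of [8].

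**Blocks:** A *block formula* has disjoint, finite, nonempty sets of literals $L_1,\dots,L_n$, called blocks, and a further finite set $L_0$ of *dead* literals. An assignment $\sigma$ picks $\sigma_i\in L_i\cup\{*\}$ for each $i\ge1$. A clause is an unordered pair of literals, possibly equal, and is satisfied if it contains some $\sigma_i$. This is a form of many-valued, or signed, 2-SAT [11].

To bring our instances into this form, we first note that a SAT instance has a product solution. By Theorem 2 of [12], a frustration-free two-body qubit Hamiltonian has a ground state that is a product of one- and two-qubit states. Suppose $u,u'$ form an entangled factor. Their one-qubit reduced states have full rank, so any clause joining one of them to a third qubit is satisfied whatever the state of the pair. The pair itself carries at most one clause, and that clause has a product solution. The entangled factors can therefore be replaced one at a time.

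Call the components of the graph of quantum clauses *clusters*, and suppose that each is a tree or is unicyclic. Let the literal $(u,a)$ mean that qubit $u$ is in the state orthogonal to $a$. On product states, a product clause is the disjunction of two such literals.

A quantum clause almost surely determines the state at either end from the state at the other, through Bravyi's invertible transfer matrix [5,6]. On a tree cluster, the state of any one qubit is thus free and determines all the others. The transfer between distinct qubits sends a given state to a Haar distributed one. Almost surely, then, any one of the literals occurring on the tree can be made true, but no two can. The tree is a block.

A unicyclic cluster almost surely has one or two product solutions, given by the eigenvectors of the transfer around its cycle. Their law is invariant under rotations of each qubit, so almost surely they make no occurring literal true. Its literals are dead. Hence, almost surely, the instance is SAT if and only if the resulting block formula is.

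This formula depends on the samples from $\nu$ only through which samples at the same qubit coincide. Partition the sphere into finitely many Borel parts, so finely that two samples are distinct but in the same part with probability at most $N^{-3}$. Replacing each sample by its part leaves the formula unchanged with probability $1-o(1)$, and changes $\nu_2,\nu_3$ by $O(N^{-3})$. We may therefore give each qubit finitely many literals, with positive weights summing to $1$.

It is convenient to study a Poisson version first. Give each literal a weight $0<w_a\le1$. Independently, let each clause $\{a,b\}$ occur a Poisson number of times, with mean $pw_aw_b$ if $a\ne b$ and $pw_a^2/2$ if $a=b$. Put

$$W_i=\sum_{a\in L_i}w_a,\qquad W=\sum_{i\ge0}W_i,\qquad \omega_i(j,k)=\sum_{\substack{a,b\in L_i\\ a\ne b}}w_a^jw_b^k,\qquad\omega_i=\omega_i(1,1).$$

From now on, sums and products over blocks have $i\ge1$. Define

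$$\Omega=\sum_i\omega_i,\quad Y=\sum_i\omega_i(2,1),\quad B=2\sum_iW_i\omega_i-Y,\quad \mu=(2/B)^{1/3},\quad h=p/\mu^2. \tag{7}$$

Since $W_i\omega_i\ge2\omega_i(2,1)$, we have $Y/B\le1/3$.

**Proposition.** *Consider a sequence of Poisson block formulas with $W\le N$, $W_0=O(\log N)$, and $1\le W_i=O(\log N)$ uniformly in $i\ge1$. Suppose that $p\asymp1/N$, $B\asymp N$, $Y/B\to\theta$ and $(p\Omega-1)/h\to\lambda\in\mathbb R$. Then the probability $P$ of satisfiability tends to $F_\theta(\lambda)$.*

The next three sections prove this. Note that $\mu\asymp h\asymp N^{-1/3}$. Throughout, $N$ is large, and $c,C>0$ do not depend on $N$ or on the summation indices.

**An exact formula for the SAT probability:** We write the indicator of satisfiability as a signed count. For Boolean variables, the resulting weight $-1/2$ per strong component appears in the enumeration of [3]. The argument below is an Euler characteristic computation, suggested by the median structure of 2-SAT solution sets (see [13]).

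A *switch* is a set $K$ of blocks together with an unordered pair of choices $(a_i)_{i\in K}$, $(b_i)_{i\in K}$, called its sides, where $a_i\ne b_i$ lie in $L_i$. We require every clause with both literals in blocks of $K$ to have the form $\{b_i,a_j\}$. Read as arcs $i\to j$, these clauses must form a strongly connected multidigraph on $K$ with at least one arc. Exchanging the sides reverses the arcs.

A *move* is either a switch or a single block with two sides $\{*,a\}$, $a\in L_i$. A *cell* consists of disjoint moves and a fixed value in $L_i\cup\{*\}$ for each remaining block. We require every clause either to contain the value of a fixed block or to be an arc of one of the switches. We claim that

$$\mathbf 1\{\text{SAT}\}=\sum_{\text{cells}}(-1)^{\text{number of moves}}. \tag{8}$$

Choosing a side of each move of a cell gives a solution, so an UNSAT formula has no cells. Otherwise, fix a solution $\sigma^0$ that does not use $*$. On any switch, $\sigma^0$ equals one of the sides: if $\sigma^0_i\ne b_i$ for some $i$, the arcs force $\sigma_j^0=a_j$ throughout $K$.

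Define the *top* of a cell to be the following solution. On each switch, take the side different from $\sigma^0$. On a move $\{*,a\}$, take $*$ if $a=\sigma_i^0$, and take $a$ otherwise. The top differs from $\sigma^0$ on every block belonging to a move.

Now fix a solution $\sigma$ and let $U=\{i:\sigma_i\ne\sigma_i^0\}$. In a cell with top $\sigma$, all blocks outside $U$ are fixed, so clauses containing their values impose no condition. Every other clause has the form $\{\sigma_i^0,\sigma_j\}$ with $i,j\in U$. Draw it as an arc $i\to j$. It contains the value of a fixed block exactly when $j$ is fixed. Each move is therefore a source component of this digraph, that is, a strong component with no arc entering from outside.

Conversely, every set of source components gives exactly one cell with top $\sigma$. A component with arcs has $\sigma_j\ne*$ throughout and is a switch with sides $\sigma,\sigma^0$. A component $\{i\}$ without arcs gives the move $\{*,\sigma_i\}$, or $\{*,\sigma_i^0\}$ if $\sigma_i=*$. Since a nonempty digraph has a source component, the signs cancel unless $\sigma=\sigma^0$, which contributes $1$. This proves (8).

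We next take expectations. Let $K$ now be the union of the switches. A block outside $K$ either has a fixed literal or has none, and the possibilities with none have total sign $1-|L_i|$. Let $u$ be the total weight of the literals that are not values of fixed blocks. The probability that the clauses among these literals are precisely a prescribed collection of arcs is

$$e^{-pu^2/2}\prod_{i,j}\frac{(pw_{b_i}w_{a_j})^{m_{ij}}}{m_{ij}!}.$$

For any real $x$,

$$e^{-pu^2/2}=\frac1{\mathrm i\sqrt{2\pi p}}\int_{\operatorname{Re}z=x}e^{z^2/2p-uz}\,dz .$$

The sum over the blocks outside $K$ then factorizes. Ordering the sides of each switch costs a factor $1/2$, and we obtain

$$P=\sum_D\Big(-\frac12\Big)^{\#D}\operatorname{wt}(D)\,Z_K,\qquad \operatorname{wt}(D)=\prod_{i,j}\frac{p^{m_{ij}}}{m_{ij}!}\prod_{i\in K}\omega_i(d_i^-,d_i^+), \tag{9}$$

$$Z_K=\frac1{\mathrm i\sqrt{2\pi p}}\int_{\operatorname{Re}z=x}e^{z^2/2p-Wz}\prod_{i\notin K}\phi_i(z)\,dz,\qquad \phi_i(z)=1+\sum_{a\in L_i}A_a(z), \tag{10}$$

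where $A_a(z)=e^{w_az}-1$. Here $D$ ranges over the multidigraphs on subsets $K$ of the blocks that are disjoint unions of $\#D\ge0$ strongly connected pieces, each with at least one arc. Its in- and out-degrees are $d_i^-$ and $d_i^+$.

As in [7,10,4], we sort by the *excess* $r$, the number of arcs minus the number of vertices. Let $J$ be the set of vertices of degree $(1,1)$, and let $V=K\setminus J$. Delete the components that are cycles and suppress the other vertices of $J$. What remains is the *kernel* $D_0$, with $v=|V|$ vertices and $v+r$ arcs. Its total degrees are at least $3$, so $v\le2r$, with equality exactly when it is cubic.

Let $\gamma_j(q)=[\xi^j](1-\xi)^{-q}$. In rebuilding $D$ from $D_0$, each vertex $i\in J$ contributes $p\omega_i$. The exponential generating function for arranging these vertices has a factor $(1-\xi)^{-1}$ for each kernel arc, and a factor $\exp(\frac12\log(1-\xi))$ for the signed cycles. If parallel kernel arcs are distinguished, each $D$ arises $\prod m_{ij}(D_0)!/\prod m_{ij}(D)!$ times, which matches the factorials in the weights. Thus $P=\sum_{r\ge0}P_r$, where

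$$P_r=\sum_{D_0}\Big(-\frac12\Big)^{\#D_0}\operatorname{wt}(D_0)\sum_{J\cap V=\emptyset}|J|!\,\gamma_{|J|}\big(v+r-\tfrac12\big)\prod_{i\in J}(p\omega_i)\;Z_{V\cup J}, \tag{11}$$

and $D_0$ ranges over the kernels of excess $r$. For $r=0$ the kernel is empty.

**Upper bound on the terms of large excess:** We begin with the integrand of (10). For $z=x+\mathrm iy$ with $x>0$, put

$$\psi_i(x)=\sum_{\substack{a,b\in L_i\\a\ne b}}A_a(x)A_b(x),\qquad G(z)=e^{z^2/2p-Wz}\prod_i\phi_i(z),\qquad \Delta(x)=1-\frac p{x^2}\sum_i\frac{\psi_i(x)}{\phi_i(x)^2}.$$

From $A_a(z)=z\int_0^{w_a}e^{sz}ds$ we get $|A_a(z)|\le A_a(x)|z|/x$. Hence

$$|\phi_i(z)|^2=1+\sum_a(e^{2w_ax}-1)+\sum_{a\ne b}A_a(z)\overline{A_b(z)}\le\phi_i(x)^2+\frac{y^2}{x^2}\psi_i(x),$$

and so

$$\Big|e^{z^2/2p-Wz}\prod_{i\notin K}\phi_i(z)\Big|\le G(x)\,e^{-\Delta(x)y^2/2p}\prod_{i\in K}\phi_i(x)^{-1}. \tag{12}$$

For $|z|=O(N^{-1/4})$ we have $W_i|z|\to0$ uniformly, and Taylor expansion gives

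$$\log\phi_i(z)=W_iz-\tfrac12\omega_iz^2+\tfrac16[2W_i\omega_i-\omega_i(2,1)]z^3+O(W_i^4|z|^4),$$

$$\phi_i(z)^{-1}=1-W_iz+O(W_i^2|z|^2),\qquad \psi_i(x)/x^2=\omega_i+\omega_i(2,1)x+O(\omega_ix^2).$$

Write $z=\mu\zeta$ and $x=\mu X$, and use $p\mu B=2h$. Uniformly in this range,

$$\begin{aligned}\log G(z)&=\zeta^3/3-\lambda\zeta^2/2+o(1+|\zeta|^3),\\ g(z):=p\sum_i\frac{\omega_i}{\phi_i(z)}&=1+h\,[\lambda-(1+\theta)\zeta+o(1+|\zeta|)],\\ \rho(x):=\frac p{x^2}\sum_i\frac{\psi_i(x)}{\phi_i(x)}&=1+h\,[\lambda-(1-\theta)X+o(1+X)],\\ \Delta(x)&=h\,[2X-\lambda+o(1+X)].\end{aligned} \tag{13}$$

For $r\ge1$, let $T_{m,r}$ be the sum of the absolute values of the terms $(D_0,J)$ in (11) with $m=|J|+v+r$ arcs. The formula $\gamma_j(q)=\Gamma(j+q)/(j!\,\Gamma(q))$ gives

$$\gamma_j(q-\tfrac12)\le C\Big(\frac q{q+j}\Big)^{3/2}\gamma_j(q+1)\qquad(q\ge1).$$

We apply it with $q=v+r\le3r$. Replacing $\gamma_j(q-\frac12)$ by $\gamma_j(q+1)$ amounts to giving every cycle weight $+1$. It therefore suffices to sum $\operatorname{wt}(D)$ over all multidigraphs on $K$ with $m$ arcs and positive in- and out-degrees. For given degrees, the sum of $\prod1/m_{ij}!$ is $m!/\prod d_i^-!\,d_i^+!$. The total is

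$$m!\,p^m[\xi^m\eta^m]\prod_{i\in K}\sum_{a\ne b}A_a(\xi)A_b(\eta)\le m!\Big(\frac p{x^2}\Big)^m\prod_{i\in K}\psi_i(x).$$

Combining this with the integral of (12), we find that for any $x>0$ with $\Delta(x)\ge h$,

$$T_{m,r}\le C\Big(\frac rm\Big)^{3/2}h^{-1/2}\,G(x)\,m!\Big(\frac p{x^2}\Big)^mE_{m-r}, \tag{14}$$

where $E_k$ is the $k$th elementary symmetric polynomial in the numbers $\psi_i(x)/\phi_i(x)$. We choose $x$ according to $m$.

*The case $m\le N^{1/2}$.* Put $\ell=mh$ and $X^2=\frac32\max(\ell,\ell_0)$, where $\ell_0\ge1$ is a large constant depending on $\lambda$. Then $x=O(N^{-1/4})$, and (13) gives $\Delta\ge h$. Using $E_k\le(\rho x^2/p)^k/k!$ and $m!/(m-r)!\le m^r$, we get

$$T_{m,r}\le Cr^{3/2}h\,\ell^{-3/2}\,(\ell/X^2)^r\rho^{m-r}G(x).$$

Here $\ell/X^2\le\frac23\min(\ell,1)$ and $\rho=1+o(1)$. For $\ell\ge\ell_0$, (13) and $\theta\le1/3$ give

$$\log(\rho^mG)\le-X^3/9+\lambda X^2/6+o(X^3)\le-\ell.$$

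For $\ell<\ell_0$, the quantity $\rho^mG$ is bounded. Thus $T_{m,r}\le C(3/4)^rh\,\ell^{-1/2}e^{-\ell}$. Comparison with an integral shows that the sum over these $m$ is at most $C(3/4)^r$.

*The case $m>N^{1/2}$.* Take $x^2=mp$, so that $x\ge cN^{-1/4}\gg h$. We use the inequality $1-e^{-s}\le s/(1+s/2)$ for $s\ge0$. Since $W_i\ge1$, we have $\phi_i(x)\ge e^{w_ax}+(1-w_a)x$. Therefore

$$\frac{A_a(x)}{\phi_i(x)}\le\frac{w_ax}{(1+w_ax/2)\,(1+(1-w_a)xe^{-w_ax})}\le\frac{w_ax}{1+\min(x,1)/3},$$

as one sees by treating $w_ax\le1$ and $w_ax>1$ separately. As $p\Omega=1+O(h)$, it follows that $\Delta\ge h$.

The same inequality gives $e^{-W_ix}A_aA_b\le w_aw_bx^2/(1+W_ix/2)$ for $a\ne b$. Also $e^{W_ix}=\prod_a(1+A_a)\ge\phi_i+\psi_i/2$. Hence

$$e^{-W_ix}(\phi_i+\psi_i)\le1+\frac{\omega_ix^2}{2+x}.$$

Now $\sum_kE_k=\prod_i(1+\psi_i/\phi_i)$ and $m!/m^m\le C\sqrt m\,e^{-m}$, so (14) yields

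$$\sum_{r\ge1}T_{m,r}\le C\sqrt{m/h}\,\exp\Big(-\frac m2+\frac{mp\Omega}{2+x}\Big)\le C\sqrt{m/h}\;e^{-cmN^{-1/4}}.$$

The sum of this over $m>N^{1/2}$ is $o(1)$.

Together, the two cases show that for every $R\ge0$,

$$\limsup_{N\to\infty}\sum_{r>R}|P_r|\le C(3/4)^R. \tag{15}$$

**Limit of the terms of fixed excess:** Fix $r\ge0$; constants may now depend on it. Use one contour for all terms of (11), with a fixed $X>|\lambda|+1$. By (13), $\Delta(x)\ge h$, $g(x)\le1-h$ and $G(x)=O(1)$. Since $\omega_i(j,k)\le\omega_i$ for $j,k\ge1$, the kernels with $v$ vertices have total weight

$$O(p^{v+r}\Omega^v)=O(h^{3r}). \tag{16}$$

By (12), the part of the contour with $|\operatorname{Im}\zeta|>\log N$ contributes at most a power of $N$ times $e^{-(\log N)^2/2}$. We discard it.

On the remaining part put $g_i=p\omega_i/\phi_i(z)$, so that $g=g(z)=\sum_ig_i$. We have $\max_i|g_i|=O(N^{-1}\log^2N)$. Also $|\phi_i(z)|^{-1}=\phi_i(x)^{-1}+o(h)$ uniformly, so $\sum_i|g_i|\le1-h/2$. Removing from $g^j$ the terms with a repeated index or an index in $V$ gives, for every $j\ge0$,

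$$j!\sum_{\substack{|J|=j\\ J\cap V=\emptyset}}\prod_{i\in J}g_i=g^j+O\Big(\frac{j^2\log^2N}N\,(1-h/2)^j\Big).$$

Multiply by $\gamma_j(v+r-\frac12)=O((1+j)^{v+r-3/2})$ and sum over $j$. Because $h^{-2}N^{-1}\log^2N\to0$, the result is

$$(1-g)^{\frac12-v-r}+o\big(h^{\frac12-v-r}\big), \tag{17}$$

uniformly in $V$ and $\zeta$. Here $h/2\le|1-g|\le Ch|\zeta|$, and $(1-g)/h\to(1+\theta)\zeta-\lambda$ at each $\zeta$.

The measure is $dz/\sqrt p=h^{-1/2}d\zeta$, and (12) gives $|G(z)|\le Ce^{-(\operatorname{Im}\zeta)^2/2}$. By (16) and (17), the kernels with $v$ vertices contribute $O(h^{2r-v})$. Only cubic kernels survive in the limit.

Each vertex of a cubic kernel has weight $\omega_i(2,1)=O(\log^2N)$, and $\phi_i(z)=1+o(1)$. The exponential formula and (3) therefore give

$$\sum_{D_0\ \rm cubic}\Big(-\frac12\Big)^{\#D_0}\operatorname{wt}(D_0)\prod_{i\in V}\phi_i(z)^{-1}=c_rp^{3r}Y^{2r}+o(h^{3r})=h^{3r}\big[c_r(2\theta)^{2r}+o(1)\big].$$

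By dominated convergence, $P_r\to c_r(2\theta)^{2r}I_r$. With (15), this proves the Proposition. ∎

**Return to the mixed ensemble:** Let $\alpha=\alpha_c(1+tN^{-1/3})$. The quantum clauses form an Erdős–Rényi graph whose mean degree tends to $2\alpha_c\beta<1$. With probability $1-o(1)$, all clusters are trees or unicyclic, all have $O(\log N)$ qubits, and the unicyclic ones hold at most $\log N$ qubits in total [14].

The weight $W_i$ of a block is its number of qubits. By Theorem 1.1 and Corollary 4.2 of [15], in probability,

$$\frac1N\sum_iW_i^2=\frac1{1-2\alpha\beta}+o(N^{-1/3}),\qquad \frac1N\sum_iW_i^3\to\chi^3.$$

It suffices to prove the limit in (5) conditionally on any sequence of quantum graphs with these properties.

Take the Poisson block formula with $p=(1-\beta)p_0/(1-p_0)$. Up to the negligible discretization error, $\omega_i=W_i^2-\nu_2W_i$ and $\omega_i(2,1)=\nu_2W_i^2-\nu_3W_i$. Hence $B/N\to\tau$ and $Y/B\to\theta$. The quantity $p\Omega$ equals the left side of (1) up to $o(N^{-1/3})$. Expanding about $\alpha_c$, we find

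$$N^{1/3}(p\Omega-1)\to\frac{\chi^2-\nu_2}{\chi-\nu_2}\,t,\qquad N^{1/3}h\to\frac{(\tau/2)^{2/3}}{\chi-\nu_2}.$$

The Proposition applies with $\lambda=\kappa t$. Write $F=F_\theta(\kappa t)$.

It remains to remove the loops and multiple edges of the Poisson model. Call a single qubit or a pair of qubits a *place*. A place carries the product clauses whose support is exactly that place. A single qubit or a quantum edge is *defective* if it carries at least one product clause, and any other pair is defective if it carries at least two.

Defects are independent. Their probabilities $\pi_e$ are $O(1/N)$, sum to $O(1)$, and sum to $O(N^{-1}\log N)$ over the places meeting any one cluster. In particular, the probability of no defect is bounded away from zero. Given no defect, each pair that is not a quantum edge carries a clause with probability $p/(1+p)=(1-\beta)p_0/(1-\beta p_0)$. This is exactly the conditional law of the mixed ensemble.

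By inclusion–exclusion over sets $\mathcal E$ of places,

$$\Pr(\text{SAT, no defect})-F\Pr(\text{no defect})=\sum_{\mathcal E}(-1)^{|\mathcal E|}\prod_{e\in\mathcal E}\pi_e\,\big[\Pr(\text{SAT}\mid\text{all of }\mathcal E\text{ defective})-F\big].$$

The terms with $|\mathcal E|=j$ total at most $C^j/j!$ in absolute value, so it suffices to treat fixed $j$. At cost $o(1)$, discard the sets in which a place meets a unicyclic cluster, two places meet the same cluster, or a pair that is not a quantum edge lies within one cluster.

For any other $\mathcal E$, couple the conditioned formula with an unconditioned one so that they agree outside $\mathcal E$. With probability $1-o(1)$, the unconditioned formula has no clause on $\mathcal E$, and the conditioned one has the minimum number at each place of $\mathcal E$. Each defect is then one clause within a block, or two clauses joining two blocks, and those blocks can satisfy it on their own.

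Up to $o(1)$, the conditional probability of SAT therefore lies between two unconditional ones. The upper one is that of the original Poisson formula. The lower one is that of the Poisson formula in which the at most $2j$ blocks meeting $\mathcal E$ are declared dead. This change alters $W_0$ by $O(\log N)$ and $\Omega,Y,B$ by $O(\log^3N)$. By the Proposition, both probabilities tend to $F$ along every sequence of such sets $\mathcal E$, and hence uniformly.

This proves the limit in (5). The other assertions of Theorem 1 follow from monotonicity in $\alpha$, together with the continuity and tails in Theorem 2, which we prove next.

**Tails of the scaling function:** Counting all cubic multidigraphs gives

$$|c_r|\le\frac{(3r)!}{4^r\,r!^2}\le\Big(\frac{27}4\Big)^re\sqrt r\,\Big(\frac re\Big)^r\qquad(r\ge1).$$

In $I_r$ take $X=\lambda_++\delta$, where $\delta>0$ solves $|\lambda|\delta^2/2+\delta^3/3=r$. Then $X^3/3-\lambda X^2/2=r-\lambda_+^3/6$. The number $S=(1+\theta)X-\lambda$ satisfies

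$$\theta|\lambda|+(1+\theta)\delta\le S\le2X-\lambda.$$

Bounding the power in (4) by $S^{1/2-3r}$ and integrating the Gaussian gives $|I_r|\le S^{-3r}e^{r-\lambda_+^3/6}$. Thus

$$|c_r(2\theta)^{2r}I_r|\le e\sqrt r\,\Big(\frac{27\theta^2r}{S^3}\Big)^re^{-\lambda_+^3/6}.$$

For $\theta\le1/3$,

$$S^3\ge3\theta(1+\theta)^2|\lambda|\delta^2+(1+\theta)^3\delta^3\ge32\,\theta^2r,$$

so the ratio in parentheses is at most $27/32$. This proves absolute and uniform convergence, and hence continuity. For $\theta>0$ the ratio is also at most $27r/(\theta|\lambda|^3)$. For fixed $\theta$ and $R\ge1$, the terms with $r\ge R$ therefore sum to $O(|\lambda|^{-3R}e^{-\lambda_+^3/6})$. When $\theta=0$ they vanish.

As $\lambda\to+\infty$, move the contour of $I_0$ to $\zeta=\lambda+\mathrm iy$:

$$I_0=\frac{e^{-\lambda^3/6}}{\sqrt{2\pi}}\int_{\mathbb R}[\theta\lambda+\mathrm i(1+\theta)y]^{1/2}\,e^{-\lambda y^2/2-\mathrm iy^3/3}\,dy.$$

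Rescaling $y$ by $\lambda^{-1/2}$ and using dominated convergence gives both of the stated right tails.

As $\lambda\to-\infty$, move the contours to the imaginary axis. With $\varepsilon=|\lambda|^{-3/2}$ and a standard Gaussian variable $\xi$,

$$I_r=\varepsilon^{2r}\,\mathbb E\Big[\big(1+\mathrm i\varepsilon(1+\theta)\xi\big)^{\frac12-3r}e^{-\mathrm i\varepsilon\xi^3/3}\Big].$$

Expand in $\varepsilon$. The odd orders vanish, and the derivatives are bounded by polynomials in $|\xi|$. We find

$$I_0=1+\varepsilon^2\Big[\frac{(1+\theta)^2}8+\frac{1+\theta}2-\frac56\Big]+O(\varepsilon^4),\qquad I_1=\varepsilon^2+O(\varepsilon^4).$$

Since $c_1=-1/4$, this is the left tail in (6).

Suppose now that $F_\theta(\lambda)=F_{\theta'}(u\lambda+u')$ for all $\lambda$. The limits at $\pm\infty$ force $u>0$, and $\log F\sim-\lambda^3/6$ forces $u=1$. The left tails then force $\theta=\theta'$, because $5-18\theta+21\theta^2$ is strictly decreasing on $[0,\frac13]$.

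Finally, in the ensemble of [8], Eqs. (1) and (2) read

$$\frac\beta{1-\beta}=\Big(1-\frac1\chi\Big)\Big(\chi-\frac12\Big),\qquad \theta=\frac{2\chi-1}{8\chi^3-6\chi+1}.$$

So $\chi$ increases from $1$ to $\infty$ with $\beta$, while $d\theta/d\chi$ has the sign of $-8\chi^3+6\chi^2-1<0$. This completes the proofs of both theorems. ∎

**Concluding remarks:** On the phase boundary itself, Hankel's formula evaluates the integrals in (4):

$$F_\theta(0)=\sqrt{\frac{2(1+\theta)}3}\;\sum_{r\ge0}\frac{c_r}{(2r-1)!!}\Big(\frac{8\theta^2}{3(1+\theta)^3}\Big)^r .$$

In the ensemble of [8], this is about $0.906$ at $\beta=0$ and $0.833$ at $\beta=1/2$, and it tends to the random graph value $\sqrt{2/3}\approx0.816$ as $\beta\to1$. The classical value agrees with [4]. So does the classical left tail, which is $1/(16|t|^3)$ because $\kappa^3=8/9$ there.

The parameter $\theta$ has a simple meaning. Three clauses can meet a cluster through three different literals, or two of them can share a literal that the third does not use. The total weight of junctions of the first kind is $T=\sum_iW_i\omega_i-2Y$, that of the second is $3Y$, and $\theta$ is the limit of $Y/(2T+3Y)$. A bit admits only the second kind, and generic quantum constraints produce only the first. Mixing changes the proportion continuously, and the scaling function records it.

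We have kept $\beta$ and $\nu$ fixed as $N$ grows. We have also used both the independence of the two factors of a product clause and the Haar distribution of the entangled ones. Whether correlated factors or non-generic entangled projectors lead outside the family $F_\theta$ remains open.
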